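# Exact Marginal Values of Regular Parametric D.C. Programs for Almost Every Cost Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the directional derivatives of the optimal value of a program over a compact convex set, when the objective and the constraints are differences of convex functions (d.c.) of the variable and of $m$ parameters. A linear term is added to the objective, and the constraints are left unchanged. A parameter is called regular if Robinson's error bound holds at its optimal solutions.

For almost every linear term we prove two facts on the set of regular parameters. The gradient of the optimal value has locally bounded variation. Outside a set of zero $(m-1)$-dimensional Hausdorff measure, the directional derivative is the infimum, over the optimal solutions, of the value of the linearized program. For $m=1$ this means that the optimal value is locally d.c. and that the formula holds at every regular parameter. Examples show that the dimension $m-1$ cannot be lowered, and that the conclusions fail for $C^{1,\gamma}$ data with $\gamma<1$.

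## Section 1 Introduction

The object of this paper is the following program, with parameter $t\in R^m$ and cost vector $a\in R^n$:

$$P(a,t):\qquad \min\ f(x,t)-\langle a,x\rangle$$
$$\text{s.t.}\quad x\in C;\qquad g_i(x,t)\le 0,\ \ i=1,\dots,m_1;\qquad h_j(x,t)=0,\ \ j=1,\dots,m_2 .$$

The set $C\subset R^n$ is compact and convex. The functions $f,g_i,h_j$ are d.c. on $R^n\times R^m$, that is, differences of finite convex functions.

**Remark** D.c. functions are locally Lipschitz and directionally differentiable. They include all functions with locally Lipschitz gradient, and the class is closed under sums, products, compositions, and finite maxima and minima [17]. In particular the equality constraints may be nonsmooth.

Let $S(t)$ be the feasible set and $M(a,t)$ the set of optimal solutions. The optimal value is

$$V_a(t)=V(a,t)=\min\{f(x,t)-\langle a,x\rangle\mid x\in S(t)\}.\tag{1}$$

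For $x\in M(a,t)$ and $d\in R^m$, the linearized program has the value

$$\begin{aligned}\ell(a,x,t;d)=\inf\{&f'(x,t;v,d)-\langle a,v\rangle\mid v\in T_C(x),\\ &g_i'(x,t;v,d)\le0\ \text{for active } i,\quad h_j'(x,t;v,d)=0\ \text{for all } j\}.\end{aligned}\tag{2}$$

The central question of differential stability is whether these first-order data determine the marginal value:

$$V_a'(t;d)=\inf_{x\in M(a,t)}\ell(a,x,t;d).\tag{3}$$

For smooth data $\ell$ is a maximum over Lagrange multipliers, and (3) is the min–max formula. It can fail in very simple cases. For $C=[-1,1]$, $f=|t-x^2|$, $a=t=0$ and $d=1$, the left side is $0$ and the right side is $1$.

For convex programs with a Slater point, (3) is classical; see [9]. Without convexity, Gauvin and Dubeau [2] bounded the Dini derivatives under the Mangasarian–Fromovitz condition, and their upper bound is the right side of (3). Auslender [3], Rockafellar [4] and Gollan [5] obtained bounds for Lipschitz data. Shi and Ma [1] treated a vector parameter with Lipschitz inequalities and smooth equalities. Their Theorem 4.2 gives the min–max upper bound and places the lower subdifferential of $V$ in the intersection of the multiplier sets.

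Exact formulas are known under further hypotheses on the solutions: unique multipliers [2, 10], constant rank [6], second-order conditions [7, 8], or Lipschitz stability of approximate solutions [9]. The genericity theorems of [11, 12], for smooth and for semialgebraic data, concern almost every pair of cost vector and right-hand side. They therefore miss the parameters at which $V_a$ has a corner. Ref. [13] describes all parameters of a generic smooth one-parameter family, but it perturbs the constraint functions too. Ref. [14] perturbs only the cost vector, and proves nondegeneracy of the critical points of a lower-$C^2$ function.

We prove that for almost every $a$, formula (3) holds at all regular parameters outside a set of zero $(m-1)$-dimensional Hausdorff measure (Theorem 5.1). Regularity is the error bound of Definition 2.1. For $m=1$ no regular parameter is excluded, although the corners of $V_a$ may move with $a$. If $f,g_i$ are also Clarke regular and $h_j$ are $C^1$, both estimates of [1, Theorem 4.2] become equalities at these parameters (Theorem 5.2). To our knowledge the result is new even for smooth programs under the Mangasarian–Fromovitz condition.

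The proof borrows three tools. The first is Toland's duality [18]. The second is the Aleksandrov–Bakelman–Pucci comparison of Hessian determinants at contact points; related bounds for d.c. functions are in [19]. The third is the cap covering of Ewald, Larman and Rogers [20], which was applied to d.c. functions in [21].

Throughout, $|E|$ is Lebesgue outer measure and $\mathcal H^{m-1}$ is Hausdorff outer measure. Both are continuous along increasing unions of arbitrary sets. The measure $\mathcal H^0$ counts points.

## Section 2 Stability

The residual of the constraints is the d.c. function

$$\rho(x,t)=d_C(x)+\sum_i\max\{g_i(x,t),0\}+\sum_j|h_j(x,t)| ,$$

where $d_C$ is the distance to $C$.

**Definition 2.1** The pair $(a,t_0)$ is *regular* if $S(t_0)\neq\emptyset$ and, for each $x_0\in M(a,t_0)$, there is a constant $\kappa$ such that

$$\operatorname{dist}(x,S(t))\le\kappa\,\rho(x,t)\quad\text{for all }(x,t)\text{ near }(x_0,t_0).\tag{4}$$

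We write $\mathcal R_a$ for the set of $t$ such that $(a,t)$ is regular.

**Remark** Property (4) is known as Robinson stability [15, 16]. For smooth data it follows from Robinson's constraint qualification, which is the Mangasarian–Fromovitz condition when $x_0\in\operatorname{int}C$. It is trivial when $x\in C$ is the only constraint. Some such condition is needed even for continuity, contrary to [1, Theorem 2.1]. For $C=[-1,1]$, $f=0$ and the constraint $tx=0$, we have $V_a(0)=-|a|$ and $V_a(t)=0$ for $t\ne0$.

Fix a closed ball $B$ containing $C$ in its interior.

**Lemma 2.1** A regular pair $(a_0,t_0)$ has a bounded open neighbourhood $O$ and constants $\kappa,L_0$ and $N_0>\kappa L_0$ such that, for all $(a,t)\in O$:

(1) $f(\cdot,t)-\langle a,\cdot\rangle$ is $L_0$-Lipschitz on $B$;

(2) inequality (4) holds near every point of $M(a,t)\times\{t\}$;

(3) for $N\ge N_0$, the set of minimizers of $(f+N\rho)(\cdot,t)-\langle a,\cdot\rangle$ over $B$ is $M(a,t)$.

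**Proof** Choose $L_0$ for a bounded neighbourhood of $(a_0,t_0)$. By compactness, (4) holds with one $\kappa$ on an open set $U\supset M(a_0,t_0)\times\{t_0\}$.

Let $(a_k,t_k)\to(a_0,t_0)$ and $N_k\to\infty$, and let $x_k$ be corresponding minimizers over $B$. By (4), there are points of $S(t_k)$ converging to a point of $M(a_0,t_0)$. So the upper limit of the penalized minima is at most $V(a_0,t_0)$, and all cluster points of $x_k$ lie in $M(a_0,t_0)$. Hence $(x_k,t_k)\in U$ for large $k$. If also $N_k>\kappa L_0$, then $x_k$ is feasible, since otherwise its projection on $S(t_k)$ would have a smaller penalized value.

Thus for small $O$ and large $N_0$, every minimizer $x$ is feasible and satisfies $(x,t)\in U$. This proves (2) and (3). ■

**Definition 2.2** A *model* is a function $\Phi=\Psi-\chi$ on $R^n\times R^m$ such that $\Psi,\chi$ are finite and convex, all three functions are $L$-Lipschitz in $t$ for some $L$, and $\Phi(x,0)/|x|\to\infty$ as $|x|\to\infty$. For a model we put

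$$V(a,t)=\min_x\{\Phi(x,t)-\langle a,x\rangle\},\qquad \ell(a,x,t;d)=\inf_v\{\Phi'(x,t;v,d)-\langle a,v\rangle\},$$

and $M(a,t)$ denotes the set of minimizers.

In a model, $V$ is locally Lipschitz and $M$ is closed and locally bounded. For $x\in M(a,t)$, the function $\ell(a,x,t;\cdot)$ vanishes at $0$ and is $L$-Lipschitz.

**Theorem 2.1** The regular pairs form an open set, on which $V$ is locally Lipschitz. On each neighbourhood $O$ of Lemma 2.1, the program has the same $V$ and $M$ as a model. This model equals $f+N_0\rho$ near every $(x,t)$ with $(a,t)\in O$ and $x\in M(a,t)$.

**Proof** Openness follows from Lemma 2.1. Let $B'$ be a closed ball containing the parameters that occur in $O$. On $B\times B'$ write $f+N_0\rho=\Psi_0-\chi$, with $\Psi_0,\chi$ convex and globally Lipschitz. This is done by replacing each convex component with the supremum of its affine supports at points of $B\times B'$.

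Put $\Psi=\Psi_0+N_1d_B+d_B^2$. For large $N_1$, all minimizers for $(a,t)\in O$ lie in $B$, and Lemma 2.1 applies. ■

## Section 3 Optimality conditions

**Lemma 3.1** For $(a,t)\in O$, $x\in M(a,t)$ and $N\ge N_0$, the value (2) equals

$$\inf_v\{(f+N\rho)'(x,t;v,d)-\langle a,v\rangle\}.$$

In particular, the program and its model have the same $\ell$.

**Proof** The constraints in (2) say exactly that $\rho'(x,t;v,d)=0$. So the displayed infimum is at most (2).

Conversely, fix $v$. For small $\tau>0$, (4) gives $v_\tau$ with $x+\tau v_\tau\in S(t+\tau d)$ and $|v_\tau-v|\le\kappa\rho(x+\tau v,t+\tau d)/\tau$. A cluster point $\bar v$ is feasible in (2), and $|\bar v-v|\le\kappa\rho'(x,t;v,d)$. Since $N>\kappa L_0$, its objective value is at most the penalized value of $v$. ■

Suppose that $h_j\in C^1$, and let $\partial$ denote Clarke's generalized gradient. Let $\Lambda(a,x,t)$ be the set of $y\in R^m$ such that

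$$(a,y)\in\partial f(x,t)+\sum_i\mu_i\partial g_i(x,t)+\sum_j\nu_j\nabla h_j(x,t)+N_C(x)\times\{0\}\tag{5}$$

for some $\nu_j\in R$ and some $\mu_i\ge0$ with $\mu_ig_i(x,t)=0$. These vectors are the parameter components of the multipliers $\Lambda_1$ of [1].

**Lemma 3.2** Let $f,g_i$ be Clarke regular and $h_j\in C^1$. If $(a,t)$ is regular and $x\in M(a,t)$, then $\Lambda(a,x,t)$ is nonempty, compact and convex, and

$$\ell(a,x,t;d)=\max\{\langle y,d\rangle\mid y\in\Lambda(a,x,t)\}.$$

**Proof** The derivative $(f+N\rho)'(x,t;\cdot)$ is the support function of a compact convex set $D_N$. This set is obtained from the right side of (5) by letting the multipliers and the normal vector range over values of size at most $N$. By Lemma 3.1 and the minimax theorem, for every large $N$ the set $\{y\mid(a,y)\in D_N\}$ has the finite support function $\ell(a,x,t;\cdot)$. These sets therefore coincide, and their union is $\Lambda(a,x,t)$. ■

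From here through Lemma 5.3 we work with a fixed model. Put

$$u(p,t)=\min_x\{\Psi(x,t)-\langle p,x\rangle\}.$$

This function is finite, concave in $p$, and convex and $L$-Lipschitz in $t$. For $\Theta\in\{\Psi,\chi,\Phi\}$ define the gap

$$\Delta^t_\Theta(y,p)=\Theta(y,t)-\langle p,y\rangle-\inf_x\{\Theta(x,t)-\langle p,x\rangle\}\ \ge0 .$$

It is convex in $p$. It changes by at most $2L|t-\tilde t|$ when $t$ is replaced by $\tilde t$.

Call $(x,p)$ an *optimal pair* for $(a,t)$ if $x\in M(a,t)$ and $p-a\in\partial_x\chi(x,t)$.

**Lemma 3.3** We always have

$$\Delta^t_\Psi(y,b+\xi)\le\Delta^t_\Phi(y,b)+\Delta^t_\chi(y,\xi).\tag{6}$$

If $(x,p)$ is an optimal pair for $(a,t)$, then $p\in\partial_x\Psi(x,t)$, and for all $y,v$,

$$\Delta^t_\Phi(y,a)\le\Delta^t_\Psi(y,p),\qquad \Delta^t_\Psi(y,p+v)\le\Delta^t_\Psi(y,p)+\Delta^t_\Phi(y,a+v).\tag{7}$$

**Proof** Since $\Psi=\Phi+\chi$, inequality (6) says that the infimum of a sum is at least the sum of the infima. For $b=a$ and $\xi=p-a$, both infima are attained at $x$, so equality holds. The remaining statements follow from this equality and (6). ■

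The next lemma shows that a failure of (3) produces a corner of $u(p,\cdot)$ which a nearby function $u(p',\cdot)$ does not share.

**Lemma 3.4** Let $|d|=1$, $\lambda\in R$, $\eta>0$ and $k\ge1$. Suppose that $V_a'(t;d)$ exists and that

$$V_a'(t;d)<\lambda,\qquad \ell(a,x,t;d)\ge\lambda+4\eta\quad\text{for all }x\in M(a,t).\tag{8}$$

Then for every sufficiently small $\tau>0$ there are optimal pairs $(x,p)$ for $(a,t)$ and $(x',p')$ for $(a,t+\tau d)$, and numbers $\alpha\in\eta\mathbb Z$ and $\beta=\alpha+\eta$, such that $|p-p'|\le1/k$ and

$$u(p,t+sd)-u(p,t)\ge\max\{\alpha s,\beta s\}+\eta|s|\quad\text{for all }s\in R,\tag{9}$$

$$u(p',t+\tau d)-u(p',t)\le\alpha\tau .\tag{10}$$

**Proof** Choose $x_\tau\in M(a,t+\tau d)$ and $(\xi_\tau,\zeta_\tau)\in\partial\chi(x_\tau,t+\tau d)$. Put $p_\tau=a+\xi_\tau$ and $q_\tau=\langle\zeta_\tau,d\rangle$. Replacing $\chi$ by this affine support gives an upper bound for $V_a$ which is exact at $t+\tau d$. Hence, for small $\tau$,

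$$u(p_\tau,t+\tau d)-u(p_\tau,t)\le V_a(t+\tau d)-V_a(t)+q_\tau\tau\le(\lambda+q_\tau)\tau.\tag{11}$$

Let $(x,p,q)$ be any cluster point of $(x_\tau,p_\tau,q_\tau)$ as $\tau\downarrow0$. Then $(x,p)$ is an optimal pair for $(a,t)$. Convexity and (11) give

$$u(p,t+sd)-u(p,t)\ge(\lambda+q)s\qquad(s<0).$$

For $s>0$ and any $v$, (8) gives

$$\Psi(x+v,t+sd)-\Psi(x,t)\ge(\Phi'+\chi')(x,t;v,sd)\ge\langle p,v\rangle+(\lambda+q+4\eta)s .$$

So $u(p,t+sd)-u(p,t)\ge(\lambda+q+4\eta)s$ for $s>0$.

The triples are bounded. For every small $\tau$, some cluster point therefore satisfies $|p-p_\tau|\le1/k$ and $|q-q_\tau|\le\eta$. Take $(x',p')=(x_\tau,p_\tau)$, and choose $\alpha\in\eta\mathbb Z$ in $[\lambda+q+\eta,\lambda+q+2\eta)$. ■

Note that (9) forces $|\alpha|,|\beta|\le L$.

## Section 4 Variation of the marginal value

**Theorem 4.1** Consider a model with $m=1$. Let $A\subset R^n$ be compact, let $I$ be a compact interval, and let the compact set $X$ contain $M(a,t)$ for all $(a,t)\in A\times I$. Then for almost every $a\in A$ the distribution $V_a''$ is a finite measure on $\operatorname{int}I$, and

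$$\int_A (V_a'')^+(\operatorname{int}I)\,da\le|\partial\Psi(X\times I)|.\tag{12}$$

**Proof** Let $\Psi_k,\chi_k$ be mollifications of $\Psi,\chi$, with $|(x,t)|^2/k$ added to the first. Put $\Phi_k=\Psi_k-\chi_k$. Take a compact neighbourhood $X'$ of $X$, and let $V^k(a,t)$ be the minimum of $\Phi_k(\cdot,t)-\langle a,\cdot\rangle$ over $X'$. Then $V^k\to V$ uniformly on $A\times I$. For large $k$ all these minima are attained only in $\operatorname{int}X'$.

Fix a partition $t_0<\dots<t_N$ of $I$. Let $s_i^k(a)$ and $s_i(a)$ be the slopes of the chords of $V^k(a,\cdot)$ and $V_a$ over $[t_{i-1},t_i]$. If $s_i^k(a)<\lambda<s^k_{i+1}(a)$, then $\Phi_k(x,t)-\langle a,x\rangle-\lambda t$ attains its minimum over $X'\times[t_{i-1},t_{i+1}]$ at an interior point. At this point $\nabla\Phi_k=(a,\lambda)$, and the point belongs to

$$\Gamma_k=\{z\in X'\times I\mid\nabla^2\Phi_k(z)\succeq0\}.$$

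For fixed $(a,\lambda)$ no two such indices $i$ are consecutive, so they give distinct points. On $\Gamma_k$ we have $0\preceq\nabla^2\Phi_k\preceq\nabla^2\Psi_k$, and $\nabla\Psi_k$ is injective. The area formula therefore yields

$$\int_A\sum_i(s^k_{i+1}-s^k_i)^+\,da\le\int_{\Gamma_k}\det\nabla^2\Phi_k\le\int_{X'\times I}\det\nabla^2\Psi_k=|\nabla\Psi_k(X'\times I)| .$$

The last set eventually lies in any given neighbourhood of the compact set $\partial\Psi(X'\times I)$. Letting $k\to\infty$ and then shrinking $X'$ to $X$, we obtain

$$\int_A\sum_i(s_{i+1}-s_i)^+\,da\le|\partial\Psi(X\times I)| .$$

Also $\sum|s_{i+1}-s_i|\le2\sum(s_{i+1}-s_i)^++2L$. As the mesh tends to zero, the measures with masses $s_{i+1}-s_i$ at $t_i$ converge to $V_a''$ as distributions. Fatou's lemma completes the proof. ■

**Theorem 4.2** For any model and almost every $a$, the gradient $\nabla V_a$ has locally bounded variation, and $V_a$ is directionally differentiable outside an $\mathcal H^{m-1}$-null set.

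**Proof** Apply Theorem 4.1 on the lines parallel to a vector $e$. The right side of (12) is bounded uniformly over segments in a bounded set. By Fubini's theorem, $\partial_e^2V_a$ is a locally finite measure for almost every $a$. Taking for $e$ the coordinate vectors and their pairwise sums proves the first assertion.

By the Federer–Vol'pert theorem [22, Theorem 3.78], a function of locally bounded variation has an approximate limit or an approximate jump at $\mathcal H^{m-1}$-almost every point. At such a point $t$, the functions $d\mapsto\nabla V_a(t+\tau d)$ converge in $L^1_{\rm loc}$ as $\tau\downarrow0$. They are the gradients of the $L$-Lipschitz functions $d\mapsto[V_a(t+\tau d)-V_a(t)]/\tau$, which vanish at $0$. These functions therefore converge locally uniformly. ■

## Section 5 Differential stability

It remains to identify the derivative. We first prove a form of the cap covering of [20].

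Let $\psi:R^n\to R$ be convex with $\psi(x)/|x|\to\infty$, and let $\sigma>0$. For $R\ge1$ put

$$K_R(y)=\{p\mid\psi(y)+\psi^*(p)-\langle p,y\rangle\le R\sigma\},\qquad E(y)=K_1(y)-K_1(y),$$

$$K_R^\circ(y)=\{p\mid p+R^{-1}E(y)\subset K_R(y)\}.$$

The sets $K_R(y)$ are convex bodies, and $K_R^\circ(y)$ increases with $R$. For $p_0\in\partial\psi(y)$, convexity gives $K_R(y)\subset p_0+R(K_1(y)-p_0)$. Hence

$$K_R(y)-K_R(y)\subset R\,E(y).\tag{13}$$

Put $R_0=2n+2$ and $R_1=4R_0^3$.

**Lemma 5.1** We have $|E(y)|\le R_0^n|K^\circ_{R_0}(y)|$. Moreover, every bounded set $Y\subset R^n$ has a finite subset $Y_0$ such that:

(1) for each $y\in Y$ there is $y_0\in Y_0$ with $K_1(y)\subset K_{R_1}(y_0)$;

(2) for each $R\ge1$, no point lies in more than $(4R^3R_0)^n$ of the sets $K_R^\circ(y_0)$, $y_0\in Y_0$.

**Proof** We first show that

$$K_R^\circ(y)\cap K_R(y')\ne\emptyset\quad\Longrightarrow\quad K_1(y)\subset K_{4R^3}(y').\tag{14}$$

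Let $p$ be a common point. Subtract the function defining $K_R(y)$ from the one defining $K_R(y')$. The difference is affine. It is at most $R\sigma$ at $p$ and at least $-R\sigma$ on $p+R^{-1}E(y)$. Since $E(y)$ is symmetric, its linear part is at most $2R^2\sigma$ on $E(y)$. By (13), the difference is at most $(R+2R^3)\sigma$ on $K_1(y)$. This gives (14).

Let $\bar p$ be the centroid of $K_1(y)$. The classical inclusion $\bar p-K_1(y)\subset n(K_1(y)-\bar p)$ gives $\bar p+E(y)/(n+1)\subset K_1(y)$. Hence

$$P(y):=\bar p+R_0^{-1}E(y)\subset K_1(y)\cap K^\circ_{R_0}(y),$$

which proves the volume bound.

Choose $Y_0$ maximal such that the sets $P(y_0)$ are disjoint. It is finite, since these sets lie in a bounded region and contain balls of a fixed radius. Maximality and (14) give (1).

For (2), among the $y_0$ whose sets contain the given point, choose $y_1$ with $|E(y_1)|$ least. By (14), all their sets $P(y_0)$ lie in $K_{4R^3}(y_1)$, which has volume at most $(4R^3)^n|E(y_1)|$. They are disjoint, and each has volume at least $R_0^{-n}|E(y_1)|$. ■

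Let $\alpha<\beta$. We say that a convex function $w$ on $R$ *skips* $(\alpha,\beta)$ at $\theta\in[-\infty,\infty]$ if $w(s)-\alpha s$ is nonincreasing for $s\le\theta$ and $w(s)-\beta s$ is nondecreasing for $s\ge\theta$. The point $\theta$ is unique. For finite $\theta$ the condition means $[\alpha,\beta]\subset\partial w(\theta)$. The property is preserved when the functions converge pointwise and the points $\theta$ converge in $[-\infty,\infty]$.

**Lemma 5.2** Let $\Omega\subset R^n$ be open and convex. Let $U(p,s)$ be finite on $\Omega\times R$, concave in $p$ and convex in $s$. Suppose that each $U(p,\cdot)$ skips $(\alpha,\beta)$ at some $\theta(p)$. If $\theta$ is finite at one point, it is constant.

**Proof** By the preceding remarks, $\theta$ is continuous. The function $H(p,q)=\sup_s\{qs-U(p,s)\}$ is jointly convex. Put $q_0=(\alpha+\beta)/2$ and $H_0=H(\cdot,q_0)$. On a ball where $\theta$ is finite,

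$$H(p,q)=H_0(p)+(q-q_0)\theta(p)\qquad(\alpha\le q\le\beta).$$

Apply midpoint convexity to $(p,\alpha),(p',\beta)$, and then with $\alpha,\beta$ exchanged. This gives

$$\tfrac12(\beta-\alpha)|\theta(p)-\theta(p')|\le H_0(p)+H_0(p')-2H_0\big(\tfrac{p+p'}2\big).$$

Divide a segment in the ball into $N$ equal parts and add these inequalities. The right sides sum to $O(1/N)$, because $H_0$ is convex and Lipschitz on the segment. So $\theta$ is locally constant where it is finite, and each finite level set is open and closed in $\Omega$. ■

The next lemma is the main step. Supposing that (3) fails often, we find one cap that carries many bad cost vectors. Lemma 5.2 aligns the corners belonging to this cap. Convexity of $-V$ in $a$ then keeps the perturbed dual vector $p'$ in the same cap, so it has the corner that (10) forbids.

**Lemma 5.3** Fix a model, a unit vector $d$, and numbers $\lambda\in R$ and $\eta>0$. Let $B_a$ be the set of $t$ at which $V_a'(t;d)$ exists and (8) holds. Then $\mathcal H^{m-1}(B_a)=0$ for almost every $a$.

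**Proof** Suppose not. After restricting $t$ to a suitable ball, there are $c_0>0$ and a bounded set $A$ with $|A|>0$ such that $\mathcal H^{m-1}(B_a)>c_0$ for all $a\in A$.

Take $d$ as the last coordinate vector, and let $\pi t\in R^{m-1}$ consist of the other coordinates. When $m=1$, $R^{m-1}$ is a point of measure one. A *column* of a grid consists of the cubes with the same image under $\pi$.

Fix a small $\varepsilon>0$ with $1/\varepsilon$ an integer. We make a construction for each $k$ and let $k\to\infty$, omitting $k$ from the notation. The signs $\lesssim,\gtrsim$ hide constants independent of both $\varepsilon$ and $k$. These constants determine, in Step 6, how small $\varepsilon$ must be.

*Step 1. Two grids.* Call a tuple $(a,t,x,p,x',p')$ as in Lemma 3.4, with $a\in A$ and $t\in B_a$, a *configuration* of step $\tau$ and type $\alpha$.

Fix $k$ and $a\in A$. The sets of $t\in B_a$ having configurations for all $\tau\le1/l$ increase to $B_a$ as $l\to\infty$. One of them has $\mathcal H^{m-1}$ measure greater than $c_0$. So for all small $\tau$, the configurations of step $\tau$ with cost vector $a$ occur in $\gtrsim\tau^{1-m}$ cubes of the grid of side $\tau$.

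Choose $\tau\le\varepsilon/k$ for which this holds on a subset of $A$ of outer measure at least $|A|/2$. There are only finitely many types. Passing to measurable hulls and integrating, we find a type $\alpha$ such that

$$\tau^{m-1}\sum_F|A(F)|\gtrsim1.\tag{15}$$

Here $F$ runs over the half-open *fine cubes* of side $\tau$, and $A(F)$ is the set of $a$ having a configuration of this type with $t\in F$. Fix one such configuration for each $F$ and $a\in A(F)$. Along a subsequence, $\alpha$ does not depend on $k$.

Put $\delta=\tau/\varepsilon\le1/k$. Group the fine cubes into *coarse cubes* $T$ of side $\delta$, with centres $t_T$.

*Step 2. Cells.* To each configuration attach $y$ and $p''$ as follows.

(a) If $\Delta^t_\Psi(x',p)\le\delta$, put $y=x'$ and $p''=p'$.

(b) Otherwise choose $y\in[x,x']$ with $\Delta^t_\Psi(y,p)=\delta$, and any $p''\in\partial_x\Psi(y,t)$.

Put $\sigma=(1+2L(\sqrt m+1))\delta$. If $t\in T$, replacing $t$ or $t+\tau d$ by $t_T$ changes a gap by at most $\sigma-\delta$. So $p,p''\in K_1(y)$, where the caps are formed with $\psi=\Psi(\cdot,t_T)$.

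For each $T$, apply Lemma 5.1 to the set of these points $y$. Call the resulting pairs $(T_i,y_i)$ *cells*, with associated sets $K^i_R$, $K_R^{i\circ}$ and $E_i$. Assign each configuration to a cell with $t\in T_i$ and $p,p''\in K^i_{R_1}$.

We claim that, for a constant $c_R$ independent of $\varepsilon$ and $k$,

$$\text{no point lies in more than }c_R\text{ of the sets }K_R^{i\circ}\times\pi T_i.\tag{16}$$

Let $p\in K^{i\circ}_R$ and write $T=T_i$. Since $y_i$ comes from a configuration, some $p_i\in K_1^i$ satisfies (9) at a point of $T$. By (13), $\hat p=p+R^{-2}(p-p_i)$ lies in $K_R^i$. Also $p=\mu p_i+(1-\mu)\hat p$ with $\mu=1/(R^2+1)$.

For $h>0$ consider the concave function

$$b\mapsto u(b,t_T+hd)+u(b,t_T-hd)-2\big(\Psi(y_i,t_T)-\langle b,y_i\rangle\big).$$

It equals the second difference of $u(b,\cdot)$ at $t_T$ minus $2\Delta^{t_T}_\Psi(y_i,b)$. It is therefore at least $\eta h-4\sigma$ at $p_i$ and at least $-2R\sigma$ at $\hat p$. Taking $h=8R\sigma/(\mu\eta)$, we get

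$$u(p,t_T+hd)+u(p,t_T-hd)-2u(p,t_T)\ge\mu\eta h-4R\sigma=\tfrac12\mu\eta h .$$

So the slope of $u(p,\cdot)$ in direction $d$ rises by at least $\mu\eta/2$ within distance $h$ of $t_T$. The centres in one column lie on a line with spacing $\delta$. The total rise on this line is at most $2L$, and $h/\delta$ is a constant depending on $R$. This bounds the number of cubes concerned in a column, and Lemma 5.1(2) gives (16).

*Step 3. Choice of one cell.* Let $G$ be the closed set of $(p,z)\in R^n\times R^{m-1}$ such that $s\mapsto u(p,(z,s))$ skips $(\alpha,\beta)$. For each integer $R\ge1$, the sets in (16) lie in a ball $Z_R$ independent of $\varepsilon$ and $k$. Choose $\gamma_R>0$, independent of $k$, so small that

$$H_R=\{w\in Z_R\mid0<\operatorname{dist}(w,G)\le\gamma_R\}$$

satisfies $c_R|H_R|\le4^{-R}$. Give the cell $i$ the weight

$$\omega_i=\delta^{m-1}|E_i|+\sum_{R\ge1}2^R\,|(K_R^{i\circ}\times\pi T_i)\cap H_R| .$$

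By (16) and the volume bound of Lemma 5.1, $\sum_i\omega_i\lesssim1$.

Let $A_i(F)$ be the part of $A(F)$ assigned to the cell $i$. By (15), some cell satisfies $\omega_i\lesssim\tau^{m-1}\sum_F|A_i(F)|$. Fix this cell, and drop the index from $T,E,K_R,K_R^\circ$.

By (7), all the sets $A_i(F)$ lie in the convex set

$$Q=\{b\mid\Delta^{t_T}_\Phi(y_i,b)\le(R_1+2)\sigma\}.$$

By (6) with $\xi\in\partial_x\chi(y_i,t_T)$, a translate of $Q$ lies in $K_{R_1+2}$. So $Q-Q\subset(R_1+2)E$. Since $T$ contains $\varepsilon^{-m}$ fine cubes, the choice of the cell gives

$$\sum_F|A_i(F)|\gtrsim\varepsilon^{1-m}|E|,\tag{17}$$

$$|(K_R^\circ\times\pi T)\cap H_R|\lesssim\varepsilon^{-1}2^{-R}\,|E\times\pi T|\quad\text{uniformly in }R.\tag{18}$$

By John's theorem there is a linear map $J$ with $J\mathbb B\subset E\subset\sqrt n\,J\mathbb B$, where $\mathbb B$ is the unit ball. For $0<r<1$ put $Q_r=\{b\mid b+rE\subset Q\}$. The convex set $J^{-1}Q$ has bounded diameter, so

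$$|Q\setminus Q_r|\lesssim r|E|.\tag{19}$$

Call a configuration *$r$-central* if it is assigned to our cell and $a\in Q_r$. Put $R_2=2R_1+5$. For such a configuration, (7) gives

$$p+rE\subset K_{R_2},\qquad\text{and in case (a) also}\quad p'+rE\subset K_{R_2}.\tag{20}$$

*Step 4. The corners are aligned.* Fix $r\in(0,1)$. Let $t,p$ belong to an $r$-central configuration. Let $\tilde p$ satisfy $\tilde p+rE\subset K_{R_2}$ and lie within $1/k$ of the component $p$ of some configuration of our cell. We claim that, as $k\to\infty$,

$$u(\tilde p,t+sd)-u(\tilde p,t)\ge\max\{\alpha s,\beta s\}-o(\delta)\qquad(|s|\le\delta),\tag{21}$$

uniformly over these choices. It suffices to take any sequence of choices and prove (21) along a subsequence. So assume that $(y_i,t_T)\to(\bar x,\bar t)$.

Put $\nu=\eta/(\eta+2L)$ and $\Omega_k=[p,\tilde p]+\nu rE$. Then $\Omega_k\subset K_R^\circ$ for all $R$ beyond a bound independent of $k$.

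Every cluster point of points of $\Omega_k$ has the form $\bar p=(1-\nu)p^0+\nu p^3$ with $p^0\in[p^1,p^2]$. Here $p^1,p^2,p^3$ are limits of points of $K_{R_2}$, so they lie in $\partial_x\Psi(\bar x,\bar t)$. Moreover, $p^1$ and $p^2$ satisfy (9) at $\bar t$.

On $\partial_x\Psi(\bar x,\bar t)$ the function $u(\cdot,\bar t)$ is affine, so $u(\cdot,\bar t+sd)-u(\cdot,\bar t)$ is concave there. At $p^3$ this difference is at least $-L|s|\ge\max\{\alpha s,\beta s\}-2L|s|$. By the choice of $\nu$, it is at least $\max\{\alpha s,\beta s\}$ at $\bar p$. Hence $(\bar p,\pi\bar t)\in G$.

It follows that, for each large $R$, the set $(\Omega_k\times\pi T)\setminus G$ lies in $H_R$ once $k$ is large. By (18),

$$|(\Omega_k\times\pi T)\setminus G|=o(|E\times\pi T|).\tag{22}$$

Now rescale:

$$U_k(b,z)=\delta^{-1}\big[u(p+Jb,\,t_T+\delta z)-\Psi(y_i,t_T)+\langle p+Jb,y_i\rangle\big].$$

By (13) we may assume that $J^{-1}(\tilde p-p)\to\hat b$, and also that $(t-t_T)/\delta\to\hat z$. Let $\Omega$ be the open $\nu r/2$-neighbourhood of $[0,\hat b]$. For large $k$ we have $p+J\Omega\subset\Omega_k\subset K_{R_2}$, so the functions $U_k(\cdot,0)$ are uniformly bounded on $\Omega$. The $U_k$ are concave in $b$, and convex and $L$-Lipschitz in $z$. A subsequence therefore converges locally uniformly on $\Omega\times R^m$ to a function $U$.

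By (22), every point of $\Omega\times\{\pi\hat z\}$ is a limit of rescaled points of $G$. So $s\mapsto U(b,\hat z+sd)$ skips $(\alpha,\beta)$ for every $b\in\Omega$. For $b=0$ it does so at $s=0$, by (9). By Lemma 5.2 the same holds for $b=\hat b$. This proves (21).

*Step 5. Choice of one fine cube.* By (19), we can take $r=r(\varepsilon)$ so small that (17) remains true, with half its constant, for the sets $A_i(F)\cap Q_r$. Call $F$ *occupied* if this set is nonempty.

Take two occupied cubes in the same fine column, with $r$-central configurations having components $t,p$ and $\tilde t,\tilde p$. There is $s$ with $|s|\le\delta$ and $|\tilde t-t-sd|\le\sqrt m\,\tau$. By (9),

$$u(\tilde p,\tilde t-sd)-u(\tilde p,\tilde t)\ge\max\{-\alpha s,-\beta s\}.$$

Adding (21) gives $\eta|s|\le2L\sqrt m\,\tau+o(\delta)$. Since $\varepsilon$ is fixed, $|s|\lesssim\tau$ for large $k$.

So each of the $\varepsilon^{1-m}$ fine columns of $T$ has $\lesssim1$ occupied cubes. Consequently some fine cube $F$ satisfies

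$$|A_i(F)|\gtrsim|E|.\tag{23}$$

*Step 6. The contradiction.* By (19) and (23), there is now an $r\in(0,1/2)$, independent of $\varepsilon$ and $k$, such that $|A_i(F)\cap Q_{2r}|\gtrsim|E|$. We require $\sqrt\varepsilon\le r$.

Let $t_F$ be the centre of $F$ and put $W(b)=\Delta_\Phi^{t_F}(y_i,b)$. This convex function differs from $-V(b,t_F)$ by an affine function, and $0\le W\lesssim\delta$ on $Q$. Let $v_1,\dots,v_n\in E$ be the columns of $J$, and put

$$D_l(b)=W(b+\sqrt\varepsilon\,v_l)+W(b-\sqrt\varepsilon\,v_l)-2W(b)\ \ge0.$$

Suppose that a line $s\mapsto b_0+sv_l$ meets $Q_{2r}$ for $s\in[s_1,s_2]$. It lies in $Q$ for $s\in[s_1-2r,s_2+2r]$, so the slopes of $W$ along it are $\lesssim\delta$ in absolute value on $[s_1-r,s_2+r]$. Hence $\int_{s_1}^{s_2}D_l\,ds\lesssim\varepsilon\delta$. Fubini's theorem in the coordinates $J^{-1}b$ gives

$$\int_{Q_{2r}}\sum_lD_l(b)\,db\lesssim\varepsilon\delta|E| .$$

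So some $a\in A_i(F)\cap Q_{2r}$ has $D_l(a)\lesssim\varepsilon\delta$ for all $l$. Consider its configuration.

Both $\Delta_\Phi^{t_F}(x,a)$ and $\Delta_\Phi^{t_F}(x',a)$ are $\lesssim\tau=\varepsilon\delta$. Testing $V(a+v,t_F)$ with $x'$ and $V(a-v,t_F)$ with $x$ gives

$$\langle v,x'-x\rangle\le W(a+v)+W(a-v)-2W(a)+\Delta_\Phi^{t_F}(x,a)+\Delta_\Phi^{t_F}(x',a).$$

Taking $v=\pm\sqrt\varepsilon\,v_l$, we conclude that $|\langle v,x'-x\rangle|\lesssim\sqrt\varepsilon\,\delta$ for all $v\in E$.

In case (b), since $p''-p\in R_1E$, we would have

$$\delta=\Psi(y,t)-\Psi(x,t)-\langle p,y-x\rangle\le\langle p''-p,y-x\rangle\lesssim\sqrt\varepsilon\,\delta .$$

We fix $\varepsilon$ so small that this is impossible. Then case (a) holds. By (20), we may apply (21) with $\tilde p=p'$ and $s=\tau$:

$$u(p',t+\tau d)-u(p',t)\ge\beta\tau-o(\delta).$$

Since $\tau=\varepsilon\delta$ and $\beta>\alpha$, this contradicts (10) for large $k$. ■

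**Theorem 5.1** Let $C$ be compact and convex, and let $f,g_i,h_j$ be d.c. For almost every $a\in R^n$ the following statements hold.

(1) The function $V_a$ is locally Lipschitz on the open set $\mathcal R_a$, and $\nabla V_a$ has locally bounded variation there.

(2) There is a set $\Sigma_a$ with $\mathcal H^{m-1}(\Sigma_a)=0$ such that, for all $t\in\mathcal R_a\setminus\Sigma_a$ and all $d\in R^m$, the directional derivative exists and

$$V_a'(t;d)=\inf_{x\in M(a,t)}\ell(a,x,t;d).$$

(3) If $m=1$, then $V_a$ is locally d.c. on $\mathcal R_a$, and the formula holds at every $t\in\mathcal R_a$.

**Proof** Countably many of the neighbourhoods $O$ cover the regular pairs. By Theorem 2.1 and Lemma 3.1, it suffices to treat a model.

Theorem 4.2 gives (1), and the existence of $V_a'(t;\cdot)$ outside an $\mathcal H^{m-1}$-null set. Testing $V_a(t+\tau d)$ with $x+\tau v$ shows that $V_a'(t;d)\le\ell(a,x,t;d)$ for each $x\in M(a,t)$.

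Both sides of the formula are Lipschitz and positively homogeneous in $d$. If they differ, they differ at some $d$ in a fixed countable dense subset of the unit sphere. Then (8) holds for some rational $\lambda$ and $\eta>0$. Lemma 5.3, applied to these countably many triples, proves (2).

For (3), a Lipschitz function of one variable whose derivative has bounded variation is d.c., and an $\mathcal H^0$-null set is empty. ■

The lower subdifferential of $V_a$ at $t$ is $\partial^-V_a(t)=\{y\mid\langle y,d\rangle\le V_a'(t;d)\text{ for all }d\}$. Theorem 5.1 and Lemma 3.2 give at once:

**Theorem 5.2** In addition to the hypotheses of Theorem 5.1, let $f,g_i$ be Clarke regular and $h_j\in C^1$. For almost every $a$ and all $t\in\mathcal R_a\setminus\Sigma_a$,

$$V_a'(t;d)=\inf_{x\in M(a,t)}\ \max_{y\in\Lambda(a,x,t)}\langle y,d\rangle,\qquad \partial^-V_a(t)=\bigcap_{x\in M(a,t)}\Lambda(a,x,t).$$

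For $m=1$ these equalities hold at every $t\in\mathcal R_a$. ■

## Section 6 Examples

The example in Section 1 shows that some cost vectors must be excluded. The next two examples concern the size of $\Sigma_a$ and the d.c. hypothesis. In both, $n=1$ and the only constraint is $x\in C=[-1,2]$, so (4) always holds.

**Example 6.1** *For $m\ge2$, formula (3) can fail on a set of Hausdorff dimension $m-1$ for every $a$.* Let

$$Z=\{z\in[0,1]\mid\operatorname{dist}(2^{k^2}z,\mathbb Z)\ge\tfrac14\text{ for all }k\ge1\}.$$

This set contains all numbers in $[0,1]$ whose binary digits in the places $k^2+1,k^2+2$ are $0,1$ for every $k$. These places have density zero, so $Z$ has dimension one. Since $x^2-d_Z(x)^2$ is convex, the function

$$f(x,t)=|t_1-4d_Z(x)^2|+\tfrac12x^2-t_2x$$

is d.c.

Let $z\in Z$, $t_1=0$ and $t_2=z-a$. The unique solution is $z$, and $\ell(a,z,t;e_1)=1$. Let $x_k$ be a nearest point of $2^{-k^2}\mathbb Z$ to $z$, and put $\tau_k=4d_Z(x_k)^2$. Then $0<\tau_k\to0$ and $|x_k-z|^2\le\tau_k$. Hence

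$$V_a(t+\tau_ke_1)-V_a(t)\le\tfrac12|x_k-z|^2\le\tfrac12\tau_k .$$

So (3) fails on $\{0\}\times(Z-a)\times R^{m-2}$. ■

**Example 6.2** *No modulus of continuity of the gradients weaker than the Lipschitz one can replace the d.c. hypothesis.* Let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(s)/s\to\infty$ as $s\downarrow0$. An example is $\omega(s)=s^\gamma$ with $0<\gamma<1$.

Take a smooth $\varphi$ supported in $[-1,1]$ with $0\le\varphi\le\varphi(0)=1$. For reciprocals of integers $\delta_k\downarrow0$, put

$$w_k=2^{-k-3}\delta_k,\qquad b_k(x)=k\delta_k^2\sum_{j\in\mathbb Z}\varphi\Big(\frac{x-j\delta_k}{w_k}\Big),\qquad b=\sum_{k\ge1}b_k .$$

Then $|b_k'|\le ck2^k\delta_k$ and $|b_k''|\le ck4^k$, with $c$ depending only on $\varphi$. We can therefore let $\delta_k$ decrease so fast that

$$|b_k'|\le2^{-k},\qquad|b_k'(x)-b_k'(y)|\le2^{-k}\omega(|x-y|),\qquad\sum_{j>k}j\delta_j^2=o(w_k^2).$$

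Let

$$f(x,t)=\max\{\tfrac12x^2-t,\ \tfrac12x^2-b(x)\},$$

a maximum of two functions of class $C^{1,\omega}$. The set $A$ of $a\in[0,1]$ with $\operatorname{dist}(a,\delta_k\mathbb Z)\ge2w_k$ for all $k$ has measure at least $1/2$. For $a\in A$ and $t>0$,

$$V_a(t)-V_a(0)=\min_{x\in C}\big[\tfrac12(x-a)^2-\min\{t,b(x)\}\big]\in[-t,0].$$

At $t=k\delta_k^2$, a nearest point of $\delta_k\mathbb Z$ to $a$ gives a value at most $\delta_k^2/2-t$. So the difference quotient tends to $-1$ along this sequence.

At $t=w_k^2/2$, the bracket is nonnegative for $|x-a|\ge w_k$. For $|x-a|<w_k$ the functions $b_1,\dots,b_k$ vanish, so the bracket is at least $-o(t)$. The difference quotient tends to $0$ along this sequence.

Thus $V_a$ has no right derivative at $0$ for any $a\in A$. With an epigraph variable, the example becomes a program with a linear objective and two $C^{1,\omega}$ inequalities satisfying the Mangasarian–Fromovitz condition. The failure then occurs on a set of cost vectors of positive measure in $R^2$. ■

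## Reference

[1] Shi Guangyan and Ma Xiaoxian. Differential stability for parametric nonsmooth optimization. J. Math. Res. Exposition 10, No. 2, 1990.

[2] J. Gauvin and F. Dubeau. Differential properties of the marginal function in mathematical programming. Math. Prog. Study 19, 1982.

[3] A. Auslender. Differentiable stability in non convex and non differentiable programming. Math. Prog. Study 10, 1979.

[4] R. T. Rockafellar. Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming. Math. Prog. Study 17, 1982.

[5] B. Gollan. On the marginal function in nonlinear programming. Math. Oper. Res. 9, 1984.

[6] R. Janin. Directional derivative of the marginal function in nonlinear programming. Math. Prog. Study 21, 1984.

[7] R. T. Rockafellar. Directional differentiability of the optimal value function in a nonlinear programming problem. Math. Prog. Study 21, 1984.

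[8] J. Gauvin and R. Janin. Directional behaviour of optimal solutions in nonlinear mathematical programming. Math. Oper. Res. 13, 1988.

[9] J. F. Bonnans and A. Shapiro. Perturbation Analysis of Optimization Problems. Springer, 2000.

[10] K. Bai and J. J. Ye. Directional derivative of the value function for parametric set-constrained optimization problems. arXiv:2311.03604, 2023.

[11] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4, 1979.

[12] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semi-algebraic optimization. arXiv:1504.07694, 2015.

[13] H. Th. Jongen, P. Jonker and F. Twilt. Critical sets in parametric optimization. Math. Prog. 34, 1986.

[14] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. arXiv:1005.1082, 2010.

[15] S. M. Robinson. Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. SIAM J. Numer. Anal. 13, 1976.

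[16] H. Gfrerer and B. S. Mordukhovich. Robinson stability of parametric constraint systems via variational analysis. SIAM J. Optim. 27, 2017.

[17] P. Hartman. On functions representable as a difference of convex functions. Pacific J. Math. 9, 1959.

[18] J. F. Toland. Duality in nonconvex optimization. J. Math. Anal. Appl. 66, 1978.

[19] D. Pokorný and J. Rataj. Normal cycles and curvature measures of sets with d.c. boundary. Adv. Math. 248, 2013.

[20] G. Ewald, D. G. Larman and C. A. Rogers. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17, 1970.

[21] D. Pavlica and L. Zajíček. On the directions of segments and r-dimensional balls on a convex surface. J. Convex Anal. 14, 2007.

[22] L. Ambrosio, N. Fusco and D. Pallara. Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, 2000.
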